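# Learning Functions Properly from Few Examples

Claude

*Autonomous unpublished manuscript*

## Table of Contents

1. Introduction
2. Choosing a Function: An Example
3. Preliminaries
4. Proper Learning
5. Two Function Families
6. Conclusion
7. References

## Abstract

We study the number of examples needed to learn a function from $n$-bit strings to $n$-bit strings, when the learner must return a member of the family and its running time is unrestricted. The familiar dimensions can miss this number by a factor of order $n$. We define the growth dimension of a family, which counts the functions needed to account for each set of examples. For families of $2^{\mathrm{poly}(n)}$ functions and fixed error $\varepsilon$, the growth dimension at scale $\varepsilon$ bounds the number of examples from below, up to an additive constant. At a scale of order $\varepsilon/\log n$ it bounds that number from above, up to a factor $O(\log n)$. In particular, if every $s$ examples have at most $s^d$ maximal consistent subsets, then $O(d\log (nd))$ examples suffice. A construction over finite fields shows that $\Omega(d\log n/\log\log n)$ can be necessary.

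## 1. Introduction

The subject of this paper is the number of examples needed to learn a function on strings. We work in the model of [Natarajan 1987]. An unknown function is taken from a known family of length preserving functions. From random examples, the learner must find a member of the same family whose error is at most $1/h$. Such a learner is now called *proper*.

Natarajan showed that polynomially many examples suffice exactly when the family has polynomial dimension, which amounts to having $2^{\mathrm{poly}(n)}$ members on strings of length $n$. His upper and lower bounds are separated by a factor of order $n$, the cost of writing down one example.

For learners that may return any function at all, the gap has since been closed. The right parameter is the dimension of [Daniely & Shalev-Shwartz 2014], as shown qualitatively in [Brukhim et al. 2022] and up to constant factors in [Pabbaraju 2026], building on [Hanneke et al. 2026]. For proper learners much less is known. The graph dimension gives an upper bound [Natarajan 1989, Daniely et al. 2015] and the dimension of Daniely and Shalev-Shwartz gives a lower bound. Each can be off by a factor of order $n$, and we know of no earlier dimension that does better. For infinite families, proper learnability can even be independent of the axioms of set theory [Ben-David et al. 2019, Asilis et al. 2025].

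We return to the counting argument of [Natarajan 1987], which compares the number of functions with the number of possible examples. We make the same comparison on *every* set of examples, counting only the functions needed on that set. The resulting exponent, when an error $\varepsilon$ is tolerated, is the *growth dimension* $\dim_\varepsilon(F)$. Let $m(F,h)$ be the number of examples needed to learn $F$ properly, and let $L$ be about $\log\max(n,\log|F|)$. Our main theorem states that

$$\dim_{1/h}(F)-4\;\le\; m(F,h)\;\le\; O\big(L\,h\log h\big)\cdot \dim_{1/(16hL)}(F).$$

For families of polynomial dimension, $L=O(\log n)$. Thus, at the price of a change of scale, the factor $n$ is replaced by its logarithm.

We then consider two kinds of families. For those in which consistency can be checked on pairs of examples, the theorem gives a characterization by shattering, with no change of scale. The second kind is built from semilinear maps of a projective line. These families have $\dim_0(F)\le 3d$, yet need $\Omega(dh\log n/\log\log n)$ examples. Hence the factor $\log n$ is optimal up to a factor $\log\log n$.

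Several of our tools have precedents.

- Our covers are close to the representations of [Beimel et al. 2013].
- The upper bound alternates between keeping an example and passing to a net. Such a recursion gave teaching sets and compression schemes of size $2^{O(d)}\log\log|F|$ for boolean families of Vapnik-Chervonenkis dimension $d$ [Moran et al. 2015]. Here the corresponding dimension, the graph dimension, may be of order $n$. A related doubly exponential count appears in [Constantinescu et al. 2016].
- The passage from compression to learning is that of [Littlestone & Warmuth 1986].
- Finite groups were used to obstruct learning in [Brukhim et al. 2022], by way of [Januszkiewicz & Świątkowski 2003]. Our groups are different, and we count consistent sets in them by the clique argument of [Farber 1989, Balas & Yu 1989].

All our bounds concern examples. We claim nothing about running time.

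## 2. Choosing a Function: An Example

The following pair of families, adapted from [Daniely et al. 2015, Daniely & Shalev-Shwartz 2014], shows what a dimension for proper learning has to detect.

**Example:** Let $k=n-1$ be even and fix distinct strings $x_1,\dots,x_k$ of length $n$. For $A\subseteq\{1,\dots,k\}$, let the *name* of $A$ be a 1 followed by the indicator vector of $A$. Let $f_A(x_i)$ be the name of $A$ when $i\notin A$, and let $f_A$ be $0^n$ everywhere else. Let $H$ consist of all the $f_A$, and $H'$ of those with $|A|=k/2$.

To learn $H$, return $f_A$ if the name of $A$ is seen, and the zero function otherwise. This needs only $\lceil h\ln h\rceil$ examples.

The zero function is missing from $H'$. Choose $A$ of size $k/2$ at random and draw examples uniformly from $\{x_i: i\in A\}$. After at most $k/8$ examples, each unseen index lies in $A$ with probability at most $1/2$. The learner's set therefore meets $A$ in at most $k/8+k/4$ indices on average, and its expected error is at least $1/4$. So $H'$ needs more than $k/8$ examples when $h\ge 9$. •

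Both families shatter a set of $k/2$ examples. Both are trivial for a learner that may leave the family. What separates them is a count. On the set $\{(x_i,0^n)\}$, one member of $H$ does the work of all the others, whereas exponentially many members of $H'$ are needed.

## 3. Preliminaries

Let $\Sigma=\{0,1\}$. A *family* $F$ is a nonempty set of functions from $\Sigma^n$ to $\Sigma^n$. An *example* is an element of $Z=\Sigma^n\times\Sigma^n$. We identify a function $g$ with its set of examples, so that $Z\setminus g$ is the set of examples on which $g$ *errs*. A set of examples is *consistent with* $g$ if it is contained in $g$, and *consistent* if it is contained in some member of $F$.

A probability distribution $P$ on $Z$ is *realizable* if its support is consistent. The *error* of $g$ under $P$ is $P(Z\setminus g)$. Each call of the routine EXAMPLE returns an independent draw from $P$.

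For an integer $h\ge2$, let $m(F,h)$ be the least $m$ for which there is an algorithm, possibly randomized, that

(a) calls EXAMPLE $m$ times and returns a member of $F$, and

(b) for every realizable $P$, returns a function of error at most $1/h$ with probability at least $1-1/h$.

Let $W\subseteq Z$ and $0\le\varepsilon<1$. A set $G\subseteq F$ is an *$\varepsilon$-cover* of $W$ if, for every realizable $P$ supported in $W$, some member of $G$ has error at most $\varepsilon$.

The *growth dimension* $\dim_\varepsilon(F)$ is the least integer $d\ge1$ such that every $W\subseteq Z$ with $|W|\ge2$ has an $\varepsilon$-cover of size at most $|W|^d$. A set $W$ with at most one element is always covered by one function.

Logarithms are to base 2, and we write

$$\ell=\max(2,\,n,\,\lceil\log|F|\rceil),\qquad L=\lceil\log \ell\rceil .$$

**Remark** We have $\dim_\varepsilon(F)\le\dim_0(F)\le \ell$. The inequality $\dim_0(F)\le d$ says that every set of $s\ge2$ examples has at most $s^d$ maximal consistent subsets. Taking $W=Z$ gives $\log|F|\le 2n\dim_0(F)$.

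We use the Hoeffding and Chernoff bounds, and the lemma of [Sauer 1972]: a set system of Vapnik-Chervonenkis dimension $v$ has at most $(t+1)^v$ traces on $t$ points.

## 4. Proper Learning

### 4.1 Learnability

Fix $F$, $\varepsilon$ and an integer $m\ge1$, and put

$$d=\dim_\varepsilon(F),\qquad a=256\,\ell^2m^3 .$$

A *sample* is a sequence of at most $m$ examples. Our aim is to show that every consistent sample contains a few examples which point to a short list of functions, one of which fits nearly the whole sample.

The first lemma says that few functions are needed for measures that are dominated by a common measure.

**Lemma 1:** Let $V\subseteq F$, let $\lambda\ge1$, and let $\mu$ be a measure on $Z$ of mass at most $m$. For each $f\in V$, let $w_f$ be a measure supported in $f$, of mass at most $m$, with $w_f\le\lambda\mu$. Then there is a set $G\subseteq F$ with $|G|\le(68\lambda^2m^2\ell)^d$ such that for each $f\in V$, some $g\in G$ satisfies

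$$w_f(Z\setminus g)\le \varepsilon m+1/4 .$$

**Proof:** We may assume $\mu\neq0$. Let $s=\lceil 67\lambda^2m^2\ell\rceil$, and draw $z_1,\dots,z_s$ independently from $\mu/\mu(Z)$. Define

$$\hat w_f(A)=\frac{\mu(Z)}{s}\sum_{i:\,z_i\in A}\frac{w_f(z_i)}{\mu(z_i)} .$$

This is an average of $s$ independent variables in $[0,\lambda m]$, each of mean $w_f(A)$. By Hoeffding's bound, it differs from $w_f(A)$ by more than $1/8$ with probability at most $2e^{-67\ell/32}$.

There are at most $2^{2\ell+1}$ pairs $(f,A)$ in which $f\in V$ and $A$ is either $Z$ or $Z\setminus g$ for some $g\in F$. Since

$$2^{2\ell+2}e^{-67\ell/32}\le 2^{3\ell}e^{-67\ell/32}<1,$$

we can fix the $z_i$ so that all these estimates are within $1/8$.

Let $G$ be a nonempty $\varepsilon$-cover of $\{z_1,\dots,z_s\}$ of size at most $s^d$. Each $\hat w_f$ is either zero or a multiple of a realizable distribution on this set. Hence some $g\in G$ has

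$$\hat w_f(Z\setminus g)\le\varepsilon\,\hat w_f(Z)\le\varepsilon m+1/8 .$$

Passing from $\hat w_f$ back to $w_f$ costs at most another $1/8$. •

Next we show that either one example shortens a list, or the list can be replaced outright. In the second case the new functions need not belong to the old list, just as the zero function of Section 2 need not be the target.

**Lemma 2:** Let $V\subseteq F$ and $\lambda\ge1$. There are sets $V_z\subseteq V$, one for each $z\in Z$, and a set $V^*\subseteq F$, with

$$|V_z|\le a|V|/\lambda,\qquad |V^*|\le(a\lambda^2)^d,$$

such that for every $f\in V$ and every sample $\sigma$ consistent with $f$, at least one of the following holds.

(a) $f\in V_z$ for some entry $z$ of $\sigma$.

(b) Some $g\in V^*$ errs on at most $4\varepsilon m$ entries of $\sigma$.

**Proof:** We may assume that $V$ is nonempty. Start with all the sets empty and enlarge them in passes. Call $(f,\sigma)$ *settled* once (a) or (b) holds. Let $U_f$ be the set of samples $\sigma$ consistent with $f$ for which $(f,\sigma)$ is not yet settled.

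A pass goes as follows. Let $w_f(z)$ be the expected number of occurrences of $z$ in a uniformly random member of $U_f$, with $w_f=0$ if $U_f$ is empty. Put

$$\mu=\frac1{|V|}\sum_{f\in V}w_f .$$

Say that $z$ *points to* $f$ if $w_f(z)>\lambda\mu(z)$, and in that case add $f$ to $V_z$. Each $z$ points to at most $|V|/\lambda$ functions.

Let $w'_f$ be the restriction of $w_f$ to the examples that do not point to $f$. Then $w'_f\le\lambda\mu$. Apply Lemma 1 to the $w'_f$, and add the resulting set $G$ to $V^*$.

We claim that the pass removes at least half of each nonempty $U_f$. Let $g\in G$ be the function that Lemma 1 provides for $f$. For $\sigma\in U_f$, let $Y(\sigma)$ count the entries of $\sigma$ that do not point to $f$ and on which $g$ errs. The mean of $Y$ is $w'_f(Z\setminus g)\le\varepsilon m+1/4$. By Markov's inequality, at least half of the samples have $Y\le2\varepsilon m+1/2$.

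These samples have $Y\le4\varepsilon m$. This is immediate if $2\varepsilon m\ge1/2$, and otherwise the integer $Y$ is zero. If such a sample has an entry pointing to $f$, then (a) holds. If it has none, then $Y$ counts all the errors of $g$, and (b) holds. This proves the claim.

There are fewer than $2^{2nm+1}\le2^{3\ell m}$ samples, so $3\ell m$ passes settle every pair. At that point

$$|V_z|\le3\ell m|V|/\lambda,\qquad |V^*|\le3\ell m\,(68\lambda^2m^2\ell)^d\le(a\lambda^2)^d .$$

Hence the lemma. •

With the right choice of $\lambda$, a mere $2d$ examples reduce the length of a list to about its square root.

**Lemma 3:** Let $V\subseteq F$ with $|V|\le2^R$, where $R\ge0$. To every set $S$ of at most $m$ examples we can assign a set $V[S]\subseteq F$, with

$$|V[S]|\le a^{4d}\,2^{R/2},$$

so that the following holds. If a sample $\sigma$ is consistent with a member of $V$, then there are a set $S_0$ of at most $2d$ of its entries, and a function $g$ erring on at most $4\varepsilon m$ of its entries, such that $g\in V[S]$ whenever $S\supseteq S_0$.

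**Proof:** Let $\lambda=2^{R/(4d)}$. Apply Lemma 2 to $V$, then to each $V_z$, and so on. This defines sets $V_u$ and $V_u^*$ for every sequence $u$ of examples, with $V_u=V$ for the empty sequence. Their sizes satisfy

$$|V_u^*|\le a^d2^{R/2},\qquad\text{and}\qquad |V_u|\le a^{2d}2^{R/2}\ \text{ when } |u|=2d .$$

Let $V[S]$ be the union of the $V_u^*$ with $|u|<2d$ and the $V_u$ with $|u|=2d$, over all sequences $u$ of elements of $S$. There are at most $(m+1)^{2d}\le a^{2d}$ such sequences, which gives the bound on $|V[S]|$.

Now let $\sigma$ be consistent with $f\in V$. Start from the empty sequence $u$. While $|u|<2d$ and alternative (a) holds for $V_u$, append the corresponding entry to $u$, so that $f$ remains in $V_u$. If $|u|$ reaches $2d$, take $g=f$. Otherwise alternative (b) supplies $g\in V_u^*$. In both cases let $S_0$ be the set of entries of $u$. •

We can now state the main theorem.

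**Theorem 1:** There is an absolute constant $C$ such that for every family $F$ of functions from $\Sigma^n$ to $\Sigma^n$ and every $h\ge2$,

$$\dim_{1/h}(F)-4\;\le\; m(F,h)\;\le\; C\,L\,h\log h\cdot\dim_{1/(16hL)}(F).$$

**Proof: (Upper bound)** Put

$$\varepsilon=\frac1{16hL},\qquad d=\dim_\varepsilon(F),\qquad k=2dL,\qquad m=C_0\,hk\lceil\log h\rceil,$$

where $C_0\ge4$ is an integer constant to be chosen.

We define lists $\Lambda_t(S)\subseteq F$ for all sets $S$ of at most $m$ examples, together with numbers $R_t$ such that $|\Lambda_t(S)|\le2^{R_t}$. Let $\Lambda_0(S)=F$ and $R_0=\ell$. Using Lemma 3 with $R=R_t$, let

$$\Lambda_{t+1}(S)=\bigcup_{S'\subseteq S,\ |S\setminus S'|\le2d}\Lambda_t(S')[S].$$

There are at most $(m+1)^{2d}\le a^{2d}$ choices of $S'$, so we may take $R_{t+1}=R_t/2+6d\log a$. It follows that $R_t\le2^{-t}\ell+12d\log a$, and therefore

$$|\Lambda_L(S)|\le a^{13d}.$$

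These lists are fixed before any example is drawn. The learning algorithm is as follows.

**Algorithm 1**

Input: $F$, $h$.

**begin**

&emsp;Call EXAMPLE $m$ times, obtaining $\sigma=(z_1,\dots,z_m)$.

&emsp;For each $I\subseteq\{1,\dots,m\}$ with $|I|\le k$, form the list $\Lambda_L(\{z_i:i\in I\})$.

&emsp;Among the functions in these lists, output one with the fewest errors on $\sigma$.

**end**

We first show that the output fits $\sigma$ well. We claim that for each $t$ there are a set $S_t$ of at most $2dt$ entries of $\sigma$, and a function $g_t\in\Lambda_t(S_t)$ that errs on at most $4\varepsilon mt$ entries.

For $t=0$, take $S_0$ empty and any $g_0\in F$ consistent with $\sigma$. Given $S_t$ and $g_t$, apply Lemma 3 to the list $\Lambda_t(S_t)$ and to the subsequence of $\sigma$ on which $g_t$ is correct. Add the resulting examples, at most $2d$ of them, to $S_t$ to form $S_{t+1}$. Let $g_{t+1}$ be the resulting function. It lies in $\Lambda_t(S_t)[S_{t+1}]\subseteq\Lambda_{t+1}(S_{t+1})$ and makes at most $4\varepsilon m$ new errors. This proves the claim. Taking $t=L$, the output errs on at most $m/(4h)$ entries.

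Next we show that a listed function of large error is unlikely to fit so well. Fix $I$ and condition on the examples indexed by $I$. This fixes the list for $I$, while at least $3m/4$ examples remain independent. A function of error greater than $1/h$ errs on at least $3m/(4h)$ of these in expectation. By Chernoff's bound, it errs on at most $m/(4h)$ of them with probability at most $e^{-m/(6h)}$. Summing over $I$ and over the list, Algorithm 1 fails with probability at most

$$(em/k)^k\,a^{13d}\,e^{-m/(6h)} .$$

Since $d\le\ell$, we have $\log k=O(L)$, and so $\log a=O(L+\log C_0+\log h)$. Consequently

$$k\ln(em/k)+13d\ln a+\ln h=O\big(k(\log C_0+\log h)\big),$$

whereas $m/(6h)\ge C_0k(\log h)/6$. For a large enough absolute constant $C_0$, the probability of failure is at most $1/h$.

**(Lower bound)** Take a learner that uses $m=m(F,h)$ examples, and let $W$ be a set of $s\ge2$ examples. For a setting $\rho$ of the learner's coins, let $G_\rho$ be the set of its outputs on sequences in $W^m$. Then $|G_\rho|\le s^m$. For each realizable $P$ on $W$, the set $G_\rho$ contains a function of error at most $1/h$ with probability at least $1/2$.

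Which functions have error at most $1/h$ depends only on the collection $\{A\subseteq W:P(A)\le1/h\}$. This collection is the trace of a half-space of $\mathbb R^s$ on $\{0,1\}^s$. Half-spaces have Vapnik-Chervonenkis dimension $s+1$, so there are at most $(2^s+1)^{s+1}\le2^{(s+1)^2}$ such collections.

Take $(s+1)^2+1\le s^4$ independent settings of the coins. With positive probability, the union of their sets $G_\rho$ serves every collection that arises from a realizable $P$. It is then a $(1/h)$-cover of $W$ of size at most $s^{m+4}$. •

Two consequences follow, using the Remark of Section 3.

**Corollary 1:** If every set of $s\ge2$ examples has at most $s^d$ maximal consistent subsets, where $d\ge1$, then

$$m(F,h)=O\big(d\,h\log h\,\log(2nd)\big).\quad\bullet$$

**Corollary 2:** Let $F_n$, $n\ge2$, be families on $\Sigma^n$ with $\log|F_n|\le n^{O(1)}$, and let $b(n)\ge1$ be any function. Then

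$$m(F_n,h)\le b(n)\,(h\log n)^{O(1)}\quad\text{for all } n,h$$

if and only if

$$\dim_{1/h}(F_n)\le b(n)\,(h\log n)^{O(1)}\quad\text{for all } n,h.\quad\bullet$$

### 4.2 Properties of the Dimension

A set $S$ of examples is *shattered* if each of its subsets has the form $S\cap f$ with $f\in F$. The *graph dimension* is the largest size of a shattered set.

**Lemma 4:** If $F$ has graph dimension $v\ge1$, then $\dim_0(F)\le2v$.

**Proof:** A maximal consistent subset of $W$ has the form $W\cap f$. By Sauer's lemma there are at most $(|W|+1)^v\le|W|^{2v}$ such sets. •

There is no converse. The family $H$ of Section 2 has graph dimension $n-1$. Yet a set of $s$ examples has at most $s+1$ maximal consistent subsets, one for each name that occurs in it and one for the zero function. So $\dim_0(H)\le2$.

Suppose that the members of families $A$ and $B$ take the value $0^n$ outside disjoint sets of strings $X_A$ and $X_B$ respectively. Let $A\oplus B$ consist of the functions that agree with a member of $A$ on $X_A$, with a member of $B$ on $X_B$, and equal $0^n$ elsewhere.

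**Lemma 5:** $\dim_0(A\oplus B)\le\dim_0(A)+\dim_0(B)$.

**Proof:** A maximal consistent subset of $W$ is determined by its parts over $X_A$ and over $X_B$. These are maximal consistent subsets, for $A$ and for $B$, of the corresponding parts of $W$. •

## 5. Two Function Families

Both families below call for a count of maximal cliques. We use the following form of a known argument [Farber 1989, Balas & Yu 1989].

Let the vertices of a finite graph be linearly ordered. For non-adjacent vertices $v<u$, let $J(u,v)$ be the set of common neighbours of $u$ and $v$ that precede $u$. The empty set counts as the one maximal clique of a graph with no vertices.

**Lemma 6:** With one exception, every maximal clique $T$ has non-adjacent vertices $v<u$, with $u\in T$, such that

(a) $T'=\{y\in T:y<u\}$ is a maximal clique of the graph induced on $J(u,v)$, and

(b) $T$ is determined by $u$ and $T'$.

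**Proof:** Let $W_j$ be the set of the first $j$ vertices. Suppose that $T\cap W_j$ is a maximal clique of $W_j$. Then the $j$th vertex belongs to $T$ exactly when it is adjacent to all of $T\cap W_{j-1}$. So only one $T$ is maximal in this sense for every $j$.

For any other $T$, take the largest $j$ such that $T\cap W_j$ is not maximal in $W_j$. Choose $v\in W_j\setminus T$ adjacent to all of $T\cap W_j$, and let $u$ be the $(j+1)$th vertex. Now $T\cap W_{j+1}$ is maximal in $W_{j+1}$. This forces $u$ to lie in $T$ and to be non-adjacent to $v$, and it gives (a). The later vertices of $T$ are determined one at a time as above, which gives (b). •

### 5.1 Families Checked on Pairs

Say that $F$ is *checked on pairs* if a set of examples is consistent whenever all its subsets of size at most two are. The *pair dimension* of $F$ is the largest $c$ for which there are inconsistent pairs $\{u_1,v_1\},\dots,\{u_c,v_c\}$ of examples such that every choice of one example from each pair is consistent. This is the shattering of [Natarajan 1989], except that $u_i$ and $v_i$ need not have the same input.

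**Theorem 2:** Let $F$ be checked on pairs and have pair dimension $c\ge1$. Then for $h\ge8$,

$$(c-1)h/32\;\le\; m(F,h)\;\le\; O\big(c\,h\log h\,\log(2nc)\big).$$

**Proof:** Given a set of $s\ge2$ examples, discard those that are inconsistent by themselves, and join two of the others if they form a consistent pair. The consistent subsets are the cliques of this graph. The graph does not contain $c+1$ non-adjacent pairs with all edges present between different pairs.

We show by induction on $c\ge0$ that any such graph on at most $s$ vertices has at most $s^{2c}$ maximal cliques. For $c=0$ the graph is complete. For $c\ge1$, each $J(u,v)$ satisfies the hypothesis with $c-1$. Lemma 6 then gives at most $1+\binom s2s^{2c-2}\le s^{2c}$ maximal cliques. The upper bound follows from Corollary 1.

For the lower bound we may assume $c\ge2$. Put mass $1-8/h$ on $u_1$. Choose one example at random from each of the other pairs, and spread the remaining mass evenly over them. With at most $(c-1)h/32$ calls of EXAMPLE, each chosen example is unseen with probability at least $3/4$. No member of $F$ contains both examples of a pair, so the output errs on an expected fraction at least $3/8$ of the chosen examples. A successful learner errs on an expected fraction at most $1/8+1/h\le1/4$. •

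### 5.2 Fixed Points of Semilinear Maps

We now show that the factor $\log n$ in Theorem 1 is needed, up to a factor $\log\log n$.

Let $p_1,\dots,p_D$ be the first $D$ odd primes and let $N$ be their product. Let $K\subset E$ be the fields with $2^N$ and $2^{2N}$ elements. The map

$$\varphi_i(x)=x^{2^{2N/p_i}}$$

is an automorphism of $E$ of order $p_i$, and it preserves $K$. Let $\Gamma$ be the abelian group generated by the $\varphi_i$.

Let $\mathcal G$ be the group of maps $y\mapsto M\gamma(y)$ on $E^2$, where $M\in SL_2(K)$ and $\gamma\in\Gamma$ acts on each coordinate. Sending such a map to its automorphism $\gamma$ is a homomorphism with kernel $SL_2(K)$. Hence every commutator $[u,v]$ of elements of $\mathcal G$ lies in $SL_2(K)$.

The group $\mathcal G$ acts on the projective line $X=E\cup\{\infty\}$, whose elements we call *points*. A *twist* is an element $M\varphi_iM^{-1}$ with $M\in SL_2(K)$ and $1\le i\le D$. Every twist has odd order.

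The learning problem will be this: given random twists that have a common fixed point, find a point fixed by most future twists.

**Lemma 7:** (a) Every $c\neq1$ in $SL_2(K)$ fixes either one or two points. A twist that commutes with $c$ fixes each of them.

(b) Every set of pairwise commuting twists has a common fixed point.

**Proof:** (a) In characteristic two the only scalar matrix in $SL_2(K)$ is the identity. So $c$ is not scalar, and its characteristic polynomial splits over $E$. It therefore has one or two eigenlines. A twist commuting with $c$ permutes them, and so fixes them, since its order is odd.

(b) Let $A$ be the abelian group that the twists generate. If $A$ contains an element $c\ne1$ of $SL_2(K)$, apply (a). Otherwise, distinct $\tau\in A$ have distinct automorphisms $\gamma_\tau$. Let $e=(1,0)$. For $t\in E$, the vector

$$\sum_{\tau\in A}\tau(te)=\sum_{\tau\in A}\gamma_\tau(t)\,\tau(e)$$

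is fixed by $A$. Distinct automorphisms of a field are linearly independent, so this vector is nonzero for some $t$. It spans a line fixed by $A$. •

For a set $W$ of twists and a point $\xi$, let $W(\xi)$ be the set of twists in $W$ that fix $\xi$.

**Lemma 8:** If $|W|=s\ge1$, then at most $s^3$ of the sets $W(\xi)$ are maximal under inclusion.

**Proof:** Join two twists of $W$ if they commute. Call a point *special* if it is fixed by $[u,v]$ for some non-adjacent $u,v\in W$. By Lemma 7(a) there are at most $2\binom s2$ special points. For each non-adjacent pair, choose one fixed point $\xi_{uv}$ of $[u,v]$.

Let $T$ be a maximal set that is not of the form $W(\xi)$ with $\xi$ special. Then $T$ is a clique, since a common fixed point of two non-commuting twists is special. By Lemma 7(b), it is a maximal clique.

Order $W$, set aside the exceptional clique of Lemma 6, and take $u$, $v$ and $T'$ as in that lemma. Since $T$ is maximal and differs from $W(\xi_{uv})$, some $w\in T$ moves $\xi_{uv}$. Let

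$$J'=\{y\in J(u,v): y\text{ commutes with }w\}.$$

We claim that $J'$ is a clique. Every member of $J'$ commutes with $[u,v]$, and so fixes $\xi_{uv}$. If $y,y'\in J'$ did not commute, then $[y,y']$ would be a nontrivial element of $SL_2(K)$ that fixes $\xi_{uv}$ and commutes with $w$. By Lemma 7(a), $w$ would fix $\xi_{uv}$, which it does not.

Now $T'\subseteq J'\subseteq J(u,v)$, and $T'$ is a maximal clique of $J(u,v)$. Hence $T'=J'$, and $T$ is determined by $u$, $v$ and $w$. In all, the number of maximal sets is at most

$$2\binom s2+1+s\binom s2\le s^3 .\quad\bullet$$

The exponent in Lemma 8 does not depend on $D$. The next lemma shows that there are nevertheless $D$ separate things to learn.

Let $K_i\subseteq K$ be the subfield with $2^{p_i}$ elements. For $j\ne i$, the prime $p_i$ divides $2N/p_j$. So $\varphi_j$ fixes $K_i$ pointwise and commutes with $SL_2(K_i)$. On the other hand, $2N/p_i$ is prime to $p_i$, so the only elements of $K_i$ fixed by $\varphi_i$ are 0 and 1.

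**Lemma 9:** Let $B$ be uniform in $SL_2(K_i)$. Each point is fixed by $B\varphi_iB^{-1}$ with probability at most $1/3$.

**Proof:** For a given $\xi$, the point $B^{-1}\xi$ is uniform in an orbit of $SL_2(K_i)$. It suffices to show that $\varphi_i$ fixes at most a third of each orbit.

The orbit of $\infty$ is $K_i\cup\{\infty\}$. It has at least nine points, of which three are fixed.

Every other orbit is a union of cosets $x+K_i$, because $SL_2(K_i)$ contains the translations by $K_i$. Each coset has at least eight points. Two fixed points in one coset differ by 0 or 1, so each coset contains at most two. •

**Theorem 3:** Let $n\ge24$, and let $D$ be the largest integer with $p_1\cdots p_D\le n/8$, so that

$$D=(1+o(1))\,\frac{\ln n}{\ln\ln n}.$$

For every integer $d$ with $1\le d\le2^{n/2}$, there is a family $F$ on $\Sigma^n$ with $\dim_0(F)\le3d$ and $\log|F|\le nd$, such that for all $h\ge5$,

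$$m(F,h)>dDh/16 .$$

**Proof:** The estimate of $D$ follows from the prime number theorem.

**(Construction)** There are fewer than $D2^{3N}\le2^{n/2}$ twists. We can therefore give distinct $n$-bit codes to all pairs $(b,\tau)$, where $1\le b\le d$ and $\tau$ is a twist, and still leave some string $x_0$ unused. Since $|X|=2^{2N}+1<2^n$, we can also give the points distinct nonzero $n$-bit names.

For $\xi_1,\dots,\xi_d\in X$, define

$$f_{\xi_1,\dots,\xi_d}(b,\tau)=\begin{cases}0^n&\text{if }\tau\text{ fixes }\xi_b,\\ \text{the name of }\xi_b&\text{otherwise,}\end{cases}$$

with value $0^n$ on the unused strings. Let $F$ consist of these functions. Clearly $\log|F|\le nd$.

**(Dimension)** By Lemma 5 it suffices to treat a single value of $b$. Take $s\ge2$ examples, of which $s_0$ give the value $0^n$ to a twist and $s_1$ give a nonzero value to a twist. The remaining examples are consistent with every function or with none.

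A maximal consistent subset that contains a nonzero value is determined by that value, so there are at most $s_1$ of these. The others correspond to maximal sets as in Lemma 8, so there are at most $\max(1,s_0^3)$ of them. The total is at most $s^3$. Hence $\dim_0(F)\le3d$.

**(Examples)** Choose $M_1,\dots,M_d$ independently and uniformly in $SL_2(K)$, and put

$$\tau_{b,i}=M_b\varphi_iM_b^{-1}.$$

Let $P$ give mass $1-4/h$ to $(x_0,0^n)$, and mass $4/(hdD)$ to each of the $dD$ examples

$$z_{b,i}=\big((b,\tau_{b,i}),\,0^n\big).$$

For each $b$, all the $\tau_{b,i}$ fix the point $M_b\infty$. So $P$ is realizable.

Suppose that a learner calls EXAMPLE at most $dDh/16$ times. We may generate each example by first drawing its index, independently of the matrices. Fix $(b,i)$. With probability at least $3/4$ this index is never drawn. Condition on that event.

Write $M_b=M'B$, where $M'$ is uniform in $SL_2(K)$ and $B$ is independent of it and uniform in $SL_2(K_i)$. For $j\ne i$, the matrix $B$ commutes with $\varphi_j$, so $\tau_{b,j}$ does not depend on $B$. Thus $B$ is independent of $M'$, the learner's examples and its coins, taken together.

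The learner outputs some $f_{\xi_1,\dots,\xi_d}$. This function is correct on $z_{b,i}$ only if $B\varphi_iB^{-1}$ fixes the point $(M')^{-1}\xi_b$. By Lemma 9, that has probability at most $1/3$.

It follows that the output errs on an expected fraction at least $\frac34\cdot\frac23=\frac12$ of the $z_{b,i}$. But a function of error at most $1/h$ errs on at most a quarter of them. A successful learner would therefore err on an expected fraction at most $1/4+1/h<1/2$. So the learner fails for some $P$. •

**Remark** For $d\le n^{O(1)}$ and fixed $h\ge5$, Corollary 1 and Theorem 3 place the largest value of $m(F,h)$ over families with $\dim_0(F)\le3d$ between $\Omega(d\log n/\log\log n)$ and $O(d\log n)$.

The dependence on $n$ in Theorem 3 is due entirely to the requirement that the output lie in $F$. A learner free of that requirement can predict $0^n$ for each $b$ until it sees the name of $\xi_b$, and it then makes at most $d$ mistakes in all.

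## 7. Conclusion

We considered proper learning of length preserving functions, with no bound on running time. Counting the functions needed on each set of examples gives a dimension that bounds the number of examples from both sides. For families of $2^{\mathrm{poly}(n)}$ functions and fixed error, the two bounds are separated by a factor $O(\log n)$ and by a change of scale of the same order. For families checked on pairs, a shattering condition suffices and no change of scale is needed. The fixed points of semilinear maps show that the factor cannot be reduced below the order of $\log n/\log\log n$.

We have not removed the remaining factor $\log\log n$. Nor do we know whether the change of scale in Theorem 1 is necessary, or whether a shattering condition can replace the growth dimension for all families.
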